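# A Short Averaging Proof of Convergence for Iterative Tikhonov Regularization in Monotone Nash Games

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kannan and Shanbhag proved that, with suitable parameters, a single timescale Tikhonov scheme converges to the least-norm equilibrium of a Nash game with a monotone Lipschitz mapping and a nonempty bounded equilibrium set. We give a proof that uses neither the Tikhonov trajectory nor any regularized subproblem. It applies one elementary inequality twice, together with a running average of the iterates. The mapping need only be continuous, monotone and of at most linear growth, and an equilibrium must exist. The steplengths $\gamma_k$ and regularization parameters $\epsilon_k$ need only satisfy $\epsilon_k\downarrow0$, $\gamma_k/\epsilon_k\to0$ and $\sum_k\gamma_k\epsilon_k=\infty$. In particular, the usual requirement that $\epsilon_k$ vary slowly is removed. We also give one short proof covering both iterative proximal-point schemes of the same authors, for continuous strictly monotone mappings on compact strategy sets and steplengths that are square summable but not summable.

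## I. INTRODUCTION

Let $\mathcal G$ be a game with $N$ players, in which player $i$ takes the rival decisions $x_{-i}$ as given and solves

$$\text{minimize } f_i(x_i;x_{-i})\quad\text{subject to } x_i\in K_i .$$

Each $K_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, and each $f_i$ is differentiable and is convex in $x_i$. Put

$$K\triangleq\prod_{i=1}^N K_i\subseteq\mathbb R^n,\qquad F(x)\triangleq\big(\nabla_{x_i}f_i(x)\big)_{i=1}^N .$$

The Nash equilibria of $\mathcal G$ form the set $\mathrm{SOL}(K,F)$ of points $x\in K$ with $F(x)^T(y-x)\ge0$ for all $y\in K$ [8, Ch. 1]. The game is *monotone* if $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in K$, and *strictly monotone* if this inequality is strict whenever $x\neq y$.

The main theorem of Kannan and Shanbhag [9, Thm. 1] concerns the iterative Tikhonov regularization (ITR) scheme

$$w^{k+1}=\Pi_K\big(w^k-\gamma_k(F(w^k)+\epsilon_kw^k)\big),\tag{1}$$

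where $\Pi_K$ is the Euclidean projection, $\gamma_k,\epsilon_k>0$ and $\epsilon_k\to0$. It states that $w^k$ converges to the equilibrium $w^*$ of least norm when $F$ is monotone and Lipschitz, the equilibrium set is nonempty and bounded, and the parameters meet several conditions. One of these is the slow variation condition

$$\lim_{k\to\infty}\frac{\epsilon_{k-1}-\epsilon_k}{\gamma_k\epsilon_k^2}=0.\tag{2}$$

Schemes of this kind go back to Bakushinskii and Polyak [2] and Bruck [3]. The standard proof shows that the iterates keep up with the *Tikhonov trajectory*, formed by the solutions $y^k$ of the variational inequalities with mappings $F+\epsilon_kI$. This is the route taken in [9] and, recently, by Tatarenko and Hacker [15]. Other recent work [5], [6], [14] estimates consecutive differences or regularized residuals, and obtains residual rates for Lipschitz mappings under particular schedules. In continuous time, Cominetti, Peypouquet and Sorin [7] showed that no analogue of (2) is needed when the regularization parameter has bounded variation.

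Our contribution is a simpler proof of [9, Thm. 1], valid under weaker assumptions. We introduce a running average $m^k$ of the iterates, used only in the analysis. A single inequality shows both that the limit points of $m^k$ are equilibria and that

$$\|w^k-w^*\|^2+\|m^k\|^2\le\|w^*\|^2+o(1).$$

No equilibrium has norm below $\|w^*\|$, so the first term must tend to zero.

Several ingredients are borrowed. Identifying limit points of averages through Minty's lemma [11] is a classical device of ergodic convergence theory; see Bruck [4]. The closest argument we know is that of Kaushik and Yousefian [10]. They use a one-step inequality in two ways to bound the infeasibility and the suboptimality of *averaged* iterates on a bounded set, and they turn to the Tikhonov trajectory for unbounded sets. Using a quadratic regularizer to absorb linear growth of the mapping appears in Neu and Okolo [12]; see also [1]. The step we have not seen elsewhere is to match the averaging weights to the decay factor $1-\gamma_k\epsilon_k$, so that information about the average forces the iterates themselves to converge.

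Section II describes the schemes and proves two elementary lemmas. Section III contains the main proof. Sections IV and V, which are independent of Section III, treat the two proximal-point schemes of [9].

## II. PRELIMINARIES

Because $K$ is a product, $\Pi_K$ acts separately on each player's variables, so every player performs one projection per step of (1). The same is true of the iteration

$$z^{k+1}=\Pi_K\big(z^k-\gamma_kF(z^k)-(c+\theta\gamma_k)(z^k-z^{k-1})\big),\tag{3}$$

which contains the other two schemes of [9].

*a) Iterative proximal point (IPP) scheme:* $c=0$ and $\theta>0$.

*b) Modified iterative proximal point (MIPP) scheme:* $c\in(0,1)$ and $\theta=0$.

We take all starting points in $K$. This loses nothing, since every later iterate lies in $K$. The only property of the projection that we use is that it does not increase the distance to a point $z\in K$. Thus, for all $x,s\in\mathbb R^n$,

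$$\|\Pi_K(x-s)-z\|^2\le\|x-z\|^2-2s^T(x-z)+\|s\|^2.\tag{4}$$

The next two facts are classical (see [13] and [11], respectively), and we include their proofs. In the first, $u_k$ may have either sign.

**Lemma 1:** Let $t_k\in[0,1]$ with $\sum_kt_k=\infty$, and let $b_k\to b\in\mathbb R$. If real numbers $u_k$ satisfy $u_{k+1}\le(1-t_k)u_k+t_kb_k$ for all large $k$, then $\limsup_ku_k\le b$.

*Proof:* Fix $b'>b$. From some index $j$ on, $u_{k+1}-b'\le(1-t_k)(u_k-b')$. Hence $u_k-b'\le(u_j-b')\prod_{i=j}^{k-1}(1-t_i)$, and the product tends to zero because $1-t\le e^{-t}$. ■

**Lemma 2 (Minty):** Let $F$ be continuous on $K$. If $x\in K$ and $F(z)^T(x-z)\le0$ for all $z\in K$, then $x\in\mathrm{SOL}(K,F)$.

*Proof:* For $y\in K$ and $\tau\in(0,1]$, the choice $z=x+\tau(y-x)$ gives $F(x+\tau(y-x))^T(y-x)\ge0$. Let $\tau\to0$. ■

## III. ITERATIVE TIKHONOV SCHEME

### A. Convergence for monotone Nash games

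**Assumption 1:** The mapping $F$ is continuous and monotone on $K$, and there is a constant $B$ with $\|F(x)\|\le B(1+\|x\|)$ for all $x\in K$. The positive sequences $\{\gamma_k\}$ and $\{\epsilon_k\}$ satisfy

$$\epsilon_{k+1}\le\epsilon_k,\qquad\epsilon_k\to0,\qquad\frac{\gamma_k}{\epsilon_k}\to0,\qquad\sum_k\gamma_k\epsilon_k=\infty.$$

The hypotheses of [9, Thm. 1] imply Assumption 1. A Lipschitz mapping is continuous and grows at most linearly. The condition $\epsilon_k\to0$ is part of the definition of the ITR scheme in [9, Sec. II], and the other three parameter conditions are listed in (A1) of that paper. The following result therefore contains that theorem in full.

**Theorem 1:** Suppose that Assumption 1 holds and that $\mathcal G$ has an equilibrium. Then $\mathcal G$ has a unique equilibrium $w^*$ of least norm, and the iterates (1) converge to $w^*$.

*Proof:* The set $\mathrm{SOL}(K,F)$ is nonempty and closed, so it has an element $w^*$ of least norm. We show that $w^k\to w^*$, which also proves uniqueness.

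Put $t_k\triangleq\gamma_k\epsilon_k$. Since $t_k\to0$, we may discard finitely many iterations and assume that $t_k\le1$. Define points $m^k\in K$ by

$$m^0=w^0,\qquad m^{k+1}=(1-t_k)m^k+t_kw^k.\tag{5}$$

Fix $\delta\in(0,1)$. The step $s^k\triangleq\gamma_kF(w^k)+t_kw^k$ has norm at most $\gamma_k(B+\epsilon_0)(1+\|w^k\|)$. Since $\gamma_k^2/t_k\to0$, we have $\|s^k\|^2\le\delta t_k(1+\|w^k\|^2)$ for all large $k$. Insert this bound into (4), along with

$$F(w^k)^T(w^k-z)\ge F(z)^T(w^k-z),\qquad 2(w^k)^T(w^k-z)=\|w^k-z\|^2+\|w^k\|^2-\|z\|^2.$$

For all large $k$ and all $z\in K$, the result is

$$\begin{aligned}&\|w^{k+1}-z\|^2+2\gamma_kF(z)^T(w^k-z)+(1-\delta)t_k\|w^k\|^2\\&\qquad\le(1-t_k)\|w^k-z\|^2+t_k(\|z\|^2+\delta).\end{aligned}\tag{6}$$

*First use of (6).* Fix $z\in K$, drop the third term on the left, and multiply by $\epsilon_k$. By (5) and $\epsilon_{k+1}\le\epsilon_k$, the numbers $u_k\triangleq\epsilon_k\|w^k-z\|^2+2F(z)^T(m^k-z)$ satisfy

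$$u_{k+1}\le(1-t_k)u_k+t_k\,\epsilon_k(\|z\|^2+\delta).$$

Since $\epsilon_k\to0$, Lemma 1 gives $\limsup_ku_k\le0$, and hence $\limsup_kF(z)^T(m^k-z)\le0$. As $z\in K$ was arbitrary, Lemma 2 shows that every limit point of $\{m^k\}$ is an equilibrium.

*Second use of (6).* Take $z=w^*$ and drop the second term on the left, which is now nonnegative. By (5) and the convexity of $\|\cdot\|^2$, the numbers $v_k\triangleq\|w^k-w^*\|^2+(1-\delta)\|m^k\|^2$ satisfy

$$v_{k+1}\le(1-t_k)v_k+t_k(\|w^*\|^2+\delta).$$

Lemma 1 gives $\limsup_kv_k\le\|w^*\|^2+\delta$. In particular, $\{m^k\}$ is bounded. Its limit points are equilibria, so $\liminf_k\|m^k\|\ge\|w^*\|$. Therefore

$$\limsup_{k\to\infty}\|w^k-w^*\|^2\le\|w^*\|^2+\delta-(1-\delta)\|w^*\|^2=\delta(1+\|w^*\|^2).$$

Letting $\delta\to0$ completes the proof. ■

The next lemma exhibits admissible parameters, including some that (2) excludes.

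**Lemma 3:** Let $\epsilon_k=(k+1)^{-\alpha}$ and $\gamma_k=(k+1)^{-\beta}$, where $0<\alpha<\beta$ and $\alpha+\beta\le1$. Then the parameter conditions of Assumption 1 hold. If $\alpha+\beta=1$, then (2) fails.

*Proof:* We have $\epsilon_k\downarrow0$, $\gamma_k/\epsilon_k=(k+1)^{\alpha-\beta}\to0$ and $\gamma_k\epsilon_k\ge1/(k+1)$. The quotient in (2) is asymptotic to $\alpha k^{\alpha+\beta-1}$, so it tends to $\alpha>0$ when $\alpha+\beta=1$. ■

### B. Comparison with earlier proofs

The simplest earlier proofs known to us follow the Tikhonov trajectory, as in [9] and [15]. Like ours, they use a one-step inequality and a scalar lemma such as Lemma 1. They also need three facts about the trajectory:

1. Each regularized variational inequality has a solution $y^k$.
2. These solutions satisfy $\|y^k\|\le\|w^*\|$ and converge to $w^*$.
3. They obey the drift bound $\|y^k-y^{k-1}\|\le\|w^*\|(\epsilon_{k-1}-\epsilon_k)/\epsilon_k$.

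Both papers quote these facts from elsewhere. They then show that the contraction toward $y^k$ outweighs the drift, which is where (2) enters.

In the proof above, the average (5) and Lemma 2 take the place of the trajectory. No existence theorem for variational inequalities or fixed points is invoked, and no drift has to be estimated. In contrast to the residual analyses [5], [6], [14], there is no preliminary bound on the iterates, no contraction estimate for the forward step, and no recursion for consecutive differences. Those papers obtain rates, which Theorem 1 does not provide.

Besides (2), the proof dispenses with the following hypotheses of [9, Thm. 1]: Lipschitz continuity (beyond continuity and linear growth), boundedness of the equilibrium set, monotonicity of $\{\gamma_k\}$, and square summability of $\{\gamma_k\}$ and $\{\gamma_k\epsilon_k\}$.

## IV. ITERATIVE PROXIMAL POINT SCHEME

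For completeness, we also prove the two remaining convergence results of [9] under their stated hypotheses. The method is the usual summable-error argument, which [9] also follows. Writing both schemes in the form (3) lets us carry it out only once.

**Assumption 2:** The set $K$ is compact, and $F$ is continuous and strictly monotone on $K$. The steplengths are positive, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [8, Cor. 2.2.5]. Under Assumption 2, strict monotonicity makes this solution $w^*$ unique.

**Lemma 4:** Let Assumption 2 hold, and let $c\in[0,1)$ and $\theta\ge0$. Then the iterates (3) converge to $w^*$.

*Proof:* Write $d_k\triangleq\|z^k-z^{k-1}\|$ and $a_k\triangleq\|z^k-w^*\|^2$. Let $D$ be the diameter of $K$, and let $M\triangleq\max_{z\in K}\|F(z)\|+\theta D$. The step

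$$s^k\triangleq\gamma_kF(z^k)+(c+\theta\gamma_k)(z^k-z^{k-1})$$

has norm at most $cd_k+M\gamma_k$. By (4) with $x=z=z^k$ and the convexity of the square,

$$d_{k+1}^2\le\|s^k\|^2\le c\,d_k^2+\frac{M^2\gamma_k^2}{1-c}.$$

Summing and using $c<1$ gives $\sum_kd_k^2<\infty$. Consequently $e_k\triangleq\|s^k\|^2+2\theta D\gamma_kd_k$ is summable.

The function $\varphi(z)\triangleq F(z)^T(z-w^*)$ is continuous, and $\varphi(z)>F(w^*)^T(z-w^*)\ge0$ for $z\in K\setminus\{w^*\}$. Apply (4) with $z=w^*$. Bound the term containing $\theta$ by the Cauchy–Schwarz inequality, and the term containing $c$ by

$$2(z^k-z^{k-1})^T(z^k-w^*)=d_k^2+a_k-a_{k-1}\ge a_k-a_{k-1}.$$

With $V_k\triangleq a_k+ca_{k-1}$, this gives

$$V_{k+1}\le V_k-2\gamma_k\varphi(z^k)+e_k.$$

Thus the nonnegative sequence $V_k+\sum_{j\ge k}e_j$ decreases by at least $2\gamma_k\varphi(z^k)$ at step $k$. It follows that $V_k$ converges and that $\sum_k\gamma_k\varphi(z^k)<\infty$.

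Since $\sum_k\gamma_k=\infty$, we have $\varphi(z^k)\to0$ along a subsequence. By compactness, $z^k\to w^*$ along this subsequence. Since $d_k\to0$, also $V_k\to0$ along it. Hence $V_k\to0$ along the whole sequence. ■

Taking $c=0$ recovers [9, Thm. 2].

**Theorem 2:** Under Assumption 2, the IPP scheme converges to the unique equilibrium of $\mathcal G$ for every $\theta>0$.

## V. MODIFIED ITERATIVE PROXIMAL POINT SCHEME

The MIPP scheme uses the proximal weight $c/\gamma_k$, so the coefficient of $z^k-z^{k-1}$ in the step is the constant $c$. We recover [9, Prop. 3].

**Proposition 3:** Under Assumption 2, the MIPP scheme converges to the unique equilibrium of $\mathcal G$ for every $c\in(0,1)$.

*Proof:* Apply Lemma 4 with $\theta=0$. ■
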